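# Hyper Markov Equivalence by Möbius Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed acyclic hypergraph (HDAG) refines a causal DAG by recording which parents of a variable interact. The main theorem of Enouen et al. (2025) states that conditional multi-independences identify an HDAG exactly up to its body and its unshielded multi-colliders. We give a short, self-contained proof. One Möbius inversion rewrites the model of an HDAG as equations that mention only the body and the unshielded multi-colliders. One separating set and two explicit distributions give the converse. The proof uses no separation criterion, no edge reversals, and no rules for marginalizing energy terms, and it does not assume the Verma–Pearl theorem. It also shows that equivalent HDAGs represent exactly the same distributions.

## 1 Introduction

Observational data usually determine a causal structure only up to an equivalence class, and a description of that class sets the target for any discovery algorithm. For DAGs, conditional independences reveal the skeleton and the unshielded colliders and nothing else (Verma and Pearl, 1990). The same classes can be described by covered edge reversals (Chickering, 1995) or algebraically by characteristic imsets (Studený et al., 2010).

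A DAG does not say how the parents of a variable combine. Neil et al. (1999) studied networks whose conditional distributions are logit models without interactions. Enouen et al. (2025) allow an arbitrary hierarchy of interactions at each vertex and encode it as an HDAG. Their Theorem 1 extends the Verma–Pearl theorem to this setting for finite variables.

The only earlier proof we know is theirs. It starts from the classical theorem, and then follows how energy terms merge or cancel under marginalization so as to read off every multi-independence test. It leaves implicit why the outcomes depend only on the body and the unshielded multi-colliders. We avoid that computation by comparing the models directly. Our contributions are the following.

1. We describe the model of an HDAG by equations that visibly depend only on its body and unshielded multi-colliders. This proves one half of the theorem, with the stronger conclusion that the models are equal.
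2. We prove the other half from one separating set and two distributions, each having a single non-uniform conditional. This works for all finite state spaces, including binary ones.

## 2 Hypergraph Models

Let $V=\{1,\dots,d\}$, and let $X_i$ take values in $\{0,\dots,n_i-1\}$ with $n_i\ge2$. As in Enouen et al. (2025), whose notions are restated in Definitions 1–4, all variables are observed and all distributions are strictly positive. We write $+$ and $-$ for adding and removing vertices, and $p(x_A)$ for the marginal on $A$.

### 2.1 Directed Classical Models

**Definition 1.** *HDAG.* An HDAG $\mathcal H$ is a set of hyperedges $(S,j)$, with $j\in V$ and $S\subseteq V-j$, satisfying two conditions.

- *Hierarchy:* the collection $\mathrm{HypPa}(j)=\{S:(S,j)\in\mathcal H\}$ is closed under taking subsets. Its union is the parent set $\mathrm{Pa}(j)$.
- *Acyclicity:* some ordering of $V$ puts every vertex after its parents.

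We fix one such ordering for each HDAG. The words "earlier" and "last" refer to it.

**Definition 2.** *Directed Hyper-Markov Property.* The model $\mathcal M(\mathcal H)$ consists of the distributions $p=\prod_j q_j$ with

$$\log q_j(x_j\mid x_{\mathrm{Pa}(j)})=\sum_{S\in\mathrm{HypPa}(j)}\theta_{S,j}(x_j;x_S)-\mathcal Z_j(x_{\mathrm{Pa}(j)}),\tag{1}$$

where the $\theta_{S,j}$ are arbitrary real functions and $\mathcal Z_j$ normalizes $q_j$ in $x_j$.

Summing out variables from the end of the ordering gives

$$p(x_A)=\prod_{j\in A}q_j\qquad\text{for every initial segment }A.\tag{2}$$

So $q_j$ is the conditional distribution of $X_j$ given all earlier variables. Since it involves only the parents, it equals $p(x_j\mid x_{\mathrm{Pa}(j)})$.

**Definition 3.** *Body and Multi-Colliders.* The body of $\mathcal H$ is $\mathcal B=\{S+j:(S,j)\in\mathcal H\}$. The common children of a nonempty set $T$ form the set

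$$\mathrm{Ch}(T)=\{j:T\subseteq\mathrm{Pa}(j)\}.$$

A pair $(T,j)$ with $j\in\mathrm{Ch}(T)$ is a multi-collider. It is unshielded if $T\notin\mathcal B$.

Knowing the body and the unshielded multi-colliders thus means knowing $\mathcal B$, and knowing $\mathrm{Ch}(T)$ for each nonempty $T\notin\mathcal B$. A set $T\in\mathcal B$ comes from the hyperedge $(T-j,j)$, where $j$ is its last vertex. Distinct vertices $i,j$ are *adjacent* if $\{i,j\}\in\mathcal B$. By hierarchy, this happens exactly when one is a parent of the other.

### 2.2 Multi-Independence

**Definition 4.** *Conditional Multi-Independence.* A nonempty set $T$ is multi-independent given $C\subseteq V-T$ if

$$\log p(x_T\mid x_C)=\sum_{t\in T}g_t(x_{T-t},x_C)$$

for some functions $g_t$. Let $\mathcal I(p)$ be the set of such pairs $(T,C)$, and let $\mathcal I(\mathcal H)=\bigcap_{p\in\mathcal M(\mathcal H)}\mathcal I(p)$. Two HDAGs are *hyper Markov equivalent* if they have the same set $\mathcal I(\mathcal H)$.

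We test for interactions with finite differences, as in the usual proof of the Hammersley–Clifford theorem (Grimmett, 1973; Besag, 1974). Let $E_if$ be the function obtained from $f$ by setting $x_i=0$. These operators commute. Put

$$E_A=\prod_{i\in A}E_i,\qquad \Delta_T=\prod_{t\in T}(1-E_t).$$

Then $\Delta_T$ annihilates every function that omits a variable of $T$. Conversely, expanding the equation $\Delta_Tf=0$ writes $f$ as a signed sum of such functions. Since $\Delta_T\log p(x_C)=0$, we obtain

$$(T,C)\in\mathcal I(p)\iff\Delta_T\log p(x_{T\cup C})\equiv0.\tag{3}$$

**Definition 5.** *Faithfulness.* Call a pair $(T,C)$ *direct* if $T\in\mathcal B$ or if $C$ contains a common child of $T$. A distribution $p\in\mathcal M(\mathcal H)$ is faithful to $\mathcal H$ if $\mathcal I(p)$ contains no direct pair.

In words, a $\theta$ term never cancels, and a $\mathcal Z$ term does not cancel while its child is conditioned on. Enouen et al. (2025) draw both properties from their faithfulness assumption, and we need no other part of it. The definition parallels the adjacency- and orientation-faithfulness of Ramsey et al. (2006).

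## 3 Structure Identifiability

### 3.1 The Equivalence Theorem

**Theorem 1.** For two HDAGs $\mathcal H$ and $\tilde{\mathcal H}$ on $V$, the following are equivalent.

1. They have the same body and the same unshielded multi-colliders.
2. $\mathcal M(\mathcal H)=\mathcal M(\tilde{\mathcal H})$.
3. $\mathcal I(\mathcal H)=\mathcal I(\tilde{\mathcal H})$.

Moreover, if $p$ is faithful to $\mathcal H$, then $\mathcal I(p)$ determines the equivalence class of $\mathcal H$.

Apart from condition 2, this is Theorem 1 of Enouen et al. (2025), as spelled out in their Appendix A. The next two theorems supply its two directions.

### 3.2 From Structure to Distributions

For a positive distribution $p$, define functions $\varphi_R$ of $x_R$ by Möbius inversion:

$$\varphi_R=\sum_{A\subseteq R}(-1)^{|R-A|}\log p(x_A),\qquad\text{so that}\qquad\log p(x_A)=\sum_{R\subseteq A}\varphi_R.\tag{4}$$

Let $\mathcal F$ be the collection of nonempty sets $R\subseteq V$ such that every two non-adjacent vertices of $R$ have a common child in $R$.

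**Theorem 2.** A positive distribution $p$ lies in $\mathcal M(\mathcal H)$ if and only if

$$\log p=\sum_{R\in\mathcal F}\varphi_R\tag{5}$$

and

$$\Delta_T\sum_{\substack{R\in\mathcal F\\ R\cap\mathrm{Ch}(T)=\emptyset}}\varphi_R\equiv0\qquad\text{for every nonempty }T\notin\mathcal B.\tag{6}$$

These equations, including the definition of $\mathcal F$, use common children only for sets outside the body.

Equation (5) comes from earlier work on ordinary graphs. The collection $\mathcal F$ is the support of the characteristic imset of the underlying DAG, whose invariance under Markov equivalence is due to Studený et al. (2010). Andrews et al. (2022) use the functions $\varphi_R$ to state a graphical factorization as a single equation. What we add is equation (6), which puts the hypergraph constraints in the same form.

### 3.3 From Distributions to Structure

The recovery rule is the hypergraph version of the rule of Verma and Pearl (1990), and it makes precise the tests described by Enouen et al. (2025).

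**Theorem 3.** Let $\mathcal I$ be either $\mathcal I(\mathcal H)$ or $\mathcal I(p)$ for some $p$ faithful to $\mathcal H$. Let $T$ be nonempty.

- (a) $T\in\mathcal B$ if and only if there is no $C$ with $(T,C)\in\mathcal I$.
- (b) Suppose $T\notin\mathcal B$ and $j\notin T$. Then $j\in\mathrm{Ch}(T)$ if and only if $j$ is adjacent to every vertex of $T$ and there is no $C\ni j$ with $(T,C)\in\mathcal I$.

**Corollary 1.** For Lebesgue-almost every choice of the tables $\theta_{S,j}$, the resulting distribution is faithful to $\mathcal H$.

**Remark 1.** The classical theorem, for positive distributions on finite state spaces, follows as a special case. When all subsets of the parents are hyperparents, (6) holds automatically, and (5) depends only on the skeleton and the unshielded colliders. Theorem 3 with $|T|=2$ gives the converse.

**Remark 2.** Two conventions have no effect on the results. If every vertex carries the hyperedge $(\emptyset,j)$, then all singletons lie in $\mathcal B$, and only tests with $|T|\ge2$ matter. Also, (3) is a closed condition on the parameters, so $\mathcal I(\mathcal H)$ is unchanged when they are restricted to a dense set. In particular, one may require nontrivial top-order terms (causal minimality).

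The complete proofs are in Appendix A.

## 4 Conclusion

In terms of the Möbius transform of the log-marginals, the model of an HDAG is defined by its body and unshielded multi-colliders alone. The equivalence theorem can therefore be proved without working out the full list of multi-independences that an HDAG implies. Since equivalent HDAGs have equal models, no other property of the observational distribution can separate them without further assumptions.

## Appendix A. Proofs of Theorems

We first restate (1) using differences.

**Lemma 1.** A positive conditional distribution $q(x_j\mid x_{\mathrm{Pa}(j)})$ has the form (1) if and only if $\Delta_T\log q\equiv0$ for every $T\notin\mathcal B$ containing $j$.

*Proof.* Suppose (1) holds and $j\in T\notin\mathcal B$. The term $\mathcal Z_j$ omits $x_j$. Each $\theta_{S,j}$ omits a variable of $T$, since $T-j\subseteq S$ would put $T$ in $\mathcal B$ by hierarchy. So $\Delta_T$ annihilates every term.

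For the converse, expand $1=\prod_{i\in V}\big(E_i+(1-E_i)\big)$ to get

$$\log q=\sum_{T\subseteq V}E_{V-T}\,\Delta_T\log q.$$

The term indexed by $T$ depends only on $x_T$, and it vanishes unless $T\subseteq\mathrm{Pa}(j)+j$. Take the terms with $j\notin T$ together as $-\mathcal Z_j$. Any other nonzero term has $T\in\mathcal B$ with last vertex $j$, so it can serve as $\theta_{T-j,\,j}$. ∎

### A.1 Proof of Theorem 2

Write $\ell_j=\log p(x_j\mid x_{\mathrm{Pa}(j)})$. By (2), $p\in\mathcal M(\mathcal H)$ exactly when $\log p=\sum_j\ell_j$ and each $\ell_j$ has the form (1). Now apply Lemma 1. For every $j\in T$ but the last, $\Delta_T\ell_j\equiv0$ holds automatically, because $\ell_j$ omits all later variables. Hence $p\in\mathcal M(\mathcal H)$ if and only if

$$\log p=\sum_{j\in V}\ell_j\qquad\text{and}\qquad\Delta_T\sum_{j\in T}\ell_j\equiv0\ \text{ for every nonempty }T\notin\mathcal B.\tag{7}$$

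A set $R$ with last vertex $j$ lies in $\mathcal F$ exactly when $R-j\subseteq\mathrm{Pa}(j)$. Indeed, if the inclusion holds, then $j$ is a common child of every non-adjacent pair in $R$. Conversely, let $R\in\mathcal F$. Since $j$ has no child in $R$, every other vertex of $R$ is adjacent to $j$, and so is a parent of $j$. Thus (4) gives

$$\ell_j=\log p(x_{\mathrm{Pa}(j)+j})-\log p(x_{\mathrm{Pa}(j)})=\sum_{S\subseteq\mathrm{Pa}(j)}\varphi_{S+j}=\sum_{\substack{R\in\mathcal F\\ \mathrm{last}(R)=j}}\varphi_R.$$

Substituting, the first condition in (7) becomes (5). The sum in the second condition runs over the sets $R\in\mathcal F$ with $\mathrm{last}(R)\in T$. Both there and in (6), only sets $R\supseteq T$ contribute, since $\Delta_T$ annihilates every other $\varphi_R$. For $R\in\mathcal F$ with $R\supseteq T$,

$$\mathrm{last}(R)\in T\iff R\cap\mathrm{Ch}(T)=\emptyset.$$

To see this, note that if the last vertex of $R$ is in $T$, then every common child of $T$ comes after all of $R$. If it is not in $T$, then it is itself a common child of $T$. So the second condition in (7) is (6). ∎

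### A.2 Proof of Theorem 3

*One separating set.* Let $T\notin\mathcal B$ have last vertex $k$. Let $A$ be the initial segment ending at $k$, and put $C_T=A-T$. For every distribution in $\mathcal M(\mathcal H)$, equation (2) gives $\log p(x_A)=\sum_{j\in A}\log q_j$. The terms with $j\ne k$ omit $x_k$, and $\Delta_T\log q_k\equiv0$ by Lemma 1. By (3),

$$(T,C_T)\in\mathcal I.\tag{8}$$

*Two distributions.* We claim that $\mathcal I$ contains no direct pair $(T,C)$. For a faithful distribution this is the definition. For $\mathcal I(\mathcal H)$ we need one member of the model that violates (3). We take all conditionals uniform except a single $q_j$, which involves only variables in $T\cup C$. Then $p(x_{T\cup C})$ is a constant multiple of $q_j$, so it suffices that $\Delta_T\log q_j\not\equiv0$.

- If $T\in\mathcal B$, let $j$ be its last vertex and take $\log q_j=\prod_{t\in T}x_t-\mathcal Z_j(x_{T-j})$. Then $\Delta_T\log q_j=\prod_{t\in T}x_t\not\equiv0$.
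- If $j\in C\cap\mathrm{Ch}(T)$, take
$$q_j=\frac{w^{x_j}}{1+w+\dots+w^{n_j-1}},\qquad w=\lambda\prod_{t\in T}(1+x_t),\quad\lambda>0.$$
This has the form (1), because $x_j\log w$ is a sum of terms each involving at most one parent. At $x_j=0$ we have $\log q_j=-w+O(\lambda^2)$, and so $\Delta_T\log q_j=-\lambda\prod_{t\in T}x_t+O(\lambda^2)$. For small $\lambda$ this is nonzero at $x_T=(1,\dots,1)$.

Part (a) follows from the claim and (8). The claim also gives the "only if" half of (b). For the "if" half, suppose $j$ is adjacent to every vertex of $T$ but $j\notin\mathrm{Ch}(T)$. Then $j$ is a parent of some vertex of $T$, so $j\in C_T$. By (8), there is a set $C\ni j$ with $(T,C)\in\mathcal I$. ∎

### A.3 Proof of Theorem 1

Under condition 1, the two HDAGs have the same equations (5) and (6), so Theorem 2 gives condition 2. Condition 2 implies condition 3 by definition. Theorem 3 recovers the body, and then the unshielded multi-colliders, from $\mathcal I(\mathcal H)$. So condition 3 implies condition 1. The same rule recovers them from $\mathcal I(p)$ for any faithful $p$, which is the last assertion. ∎

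### A.4 Proof of Corollary 1

We follow the genericity argument of Meek (1995). For each direct pair $(T,C)$, Section A.2 gives a point $x$ and a choice of parameters at which $\Delta_T\log p(x_{T\cup C})\ne0$. With $x$ fixed, this quantity is a real-analytic function on the Euclidean space of all tables $\theta_{S,j}$. It is not identically zero, so its zero set has measure zero. There are only finitely many direct pairs. ∎
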